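# Eccentricity Bounds for Convex Principal Loops and Surfaces of Normal Distributions

Claude

*Autonomous unpublished manuscript*

Tarpey (1999) ran the self-consistency algorithm for the bivariate normal distribution with covariance matrix $\mathrm{diag}(1.5^2,1)$, starting from a circle and from an ellipse, and reported apparent convergence to a principal loop. We prove that the algorithm cannot converge to a convex $C^2$ loop from either start. In fact, for $\sigma\ge 1.5$ the distribution $N_2(\mathbf 0,\mathrm{diag}(\sigma^2,1))$ has no convex $C^2$ principal loop symmetric about both principal axes. In $p$ dimensions, a closed convex $C^2$ hypersurface can be self-consistent for a nonsingular normal distribution only if the ratio of the extreme eigenvalues is below $8p$. If the hypersurface is symmetric about the hyperplane through the mean orthogonal to the first principal axis, the ratio is below 2000 in every dimension.

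**Key Words:** Ambiguity points; Convexity; Log-concavity; Principal curves; Principal loops; Self-consistency algorithm.

## 1. INTRODUCTION

Let $\mathbf Y$ be the point of a closed set $S$ nearest to a random vector $\mathbf X$. Following Hastie and Stuetzle (1989) and Tarpey and Flury (1996), call $S$ *self-consistent* if

$$\mathcal E[\mathbf X\mid\mathbf Y]=\mathbf Y\quad\text{a.s.}\tag{1.1}$$

A self-consistent closed curve is a *principal loop*. The self-consistency algorithm of Tarpey (1999) looks for solutions of (1.1) by repeatedly replacing $S$ with the support of $\mathcal E[\mathbf X\mid\mathbf Y]$.

A spherical normal distribution has a self-consistent sphere, and one might expect this sphere to stretch into an oval as the distribution is stretched. Tarpey (1999, sec. 6) investigated this numerically for $N_2(\mathbf 0,\mathrm{diag}(\sigma^2,1))$ with $\sigma=1.5$. A few iterations from a circle and from an ellipse suggested a common limit, and he left the proof open.

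Duchamp and Stuetzle (1993) expressed self-consistency of a plane curve as a differential equation, and Beinert, Bërdëllima, Gräf, and Steidl (2021) extended the equation to curves in $\Re^p$. Duchamp and Stuetzle (1996) showed that principal curves are saddle points of the mean squared error. This does not prevent a loop from existing, or from being the limit of a particular run. Delattre and Fischer (2020) studied length-constrained curves, which need not satisfy (1.1). We know of no earlier result excluding convex principal loops for a normal distribution.

We show that convex solutions disappear once the distribution is moderately eccentric. Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of a centered normal distribution, and suppose that it has a closed convex self-consistent hypersurface of class $C^2$. Then:

1. $\lambda_1/\lambda_2<9/4$, if $p=2$ and the loop is symmetric about both principal axes;
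2. $\lambda_1/\lambda_p<8p$, with no symmetry assumption;
3. $\lambda_1/\lambda_p<2000$ for every $p$, if the hypersurface is symmetric about the hyperplane through the origin orthogonal to the first principal axis.

The algorithm preserves these symmetries, so the first bound applies to Tarpey's example. Closedness is essential, because the pair of hyperplanes $x_1=\pm(2\lambda_1/\pi)^{1/2}$ in principal coordinates is always self-consistent. We do not exclude nonconvex loops, and we do not claim that the constants are optimal.

Section 2 describes self-consistency along normal rays, and Section 3 collects moment inequalities for one ray. The first bound is proved in Section 4 and the other two in Section 5. Section 6 applies them to the algorithm, and Section 7 discusses what remains open.

## 2. SELF-CONSISTENCY ALONG NORMAL RAYS

Let $p\ge2$, and let $\mathbf X\sim N_p(\mathbf 0,\Psi)$ have density $f$, where $\Psi=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$. Throughout, $K$ is a compact convex set with nonempty interior and $C^2$ boundary $\Gamma$. At $\mathbf y\in\Gamma$, let $\boldsymbol\nu$ be the outward unit normal, $\kappa_i\ge0$ the principal curvatures, and $\boldsymbol\tau_i$ the principal directions. Let $c=c(\mathbf y)$ be the radius of the largest ball in $K$ touching $\Gamma$ at $\mathbf y$. Its center $\mathbf z=\mathbf y-c\boldsymbol\nu$ is the *cut point* of $\mathbf y$.

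The signed distance $d$ to $\Gamma$, negative inside $K$, is a convex function. We use the following standard facts (see Crasta and Malusa 2007).

- The function $c$ is positive and continuous, and $\kappa_ic\le1$.
- The set of cut points has measure zero. It is the closure of the set of *ambiguity points*, those with several nearest points on $\Gamma$.
- Its complement is the disjoint union of the rays $\{\mathbf y+t\boldsymbol\nu:t>-c\}$. There $d=t$ is $C^2$, with gradient $\boldsymbol\nu$ and Hessian $\sum_i\kappa_i(1+\kappa_it)^{-1}\boldsymbol\tau_i\boldsymbol\tau_i^{\mathsf T}$.
- At any point, the subdifferential of $d$ is the convex hull of the normals at the nearest points.

Write $\mathbf X=\mathbf Y+D\boldsymbol\nu(\mathbf Y)$ with $D=d(\mathbf X)$. The joint density of $(\mathbf Y,D)$ is

$$q_{\mathbf y}(t)=f(\mathbf y+t\boldsymbol\nu)\prod_i(1+\kappa_it)\,1\{t>-c\},$$

which is log-concave in $t$. By continuity, $\Gamma$ is self-consistent exactly when

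$$\int t\,q_{\mathbf y}(t)\,dt=0\quad\text{for every }\mathbf y\in\Gamma.\tag{2.1}$$

In the plane this is the equation of Duchamp and Stuetzle (1993), with each ray stopped at its cut point. Put $V=\mathcal E[D^2\mid\mathbf Y]$ and $\mu_3=\mathcal E[D^3\mid\mathbf Y]$.

We need two facts about variables with log-concave densities (see Lovász and Vempala 2007, sec. 5). A nonnegative one satisfies $\mathcal EU^2\le2(\mathcal EU)^2$, and any one exceeds its mean with probability at least $1/e$.

**Lemma 1.** *Suppose $q=q_{\mathbf y}$ satisfies (2.1).*

*(a) If $\zeta$ is nondecreasing, then $\int t\zeta(t^2)q(t)\,dt\ge0$ whenever the integral exists. Moreover $\mu_3>0$.*

*(b) For $-c<t<0$ we have $tq'(t)\le q(t)$.*

**Proof:** Since $(\log q)''$ is nondecreasing, $\log q(t)-\log q(-t)$ is convex on $[0,c)$, and it vanishes at $0$. Also $q(-t)=0$ for $t\ge c$. Hence there is $t_0\ge0$ such that $q(t)-q(-t)$ is nonpositive on $(0,t_0)$ and nonnegative afterwards. By (2.1), the integral in (a) equals

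$$\int_0^\infty t\{\zeta(t^2)-\zeta(t_0^2)\}\{q(t)-q(-t)\}\,dt.$$

This is nonnegative, and positive if $\zeta$ is strictly increasing.

For (b), suppose $b=-q'(t)/q(t)>0$. Log-concavity gives $\mathcal E[D-t\mid\mathbf Y=\mathbf y,D>t]\le1/b$. By (2.1) this expectation is at least $|t|$. □

## 3. MOMENTS ON A SINGLE RAY

Let $\alpha>0$, $\beta\ge0$ and $j\ge0$. Put $\psi(u)=\exp(-\beta u-\alpha u^2/2)$ and $I_n=\int_0^\infty u^n\psi(u)\,du$. Let $U$ have density proportional to $(u+j)\psi(u)$ on $u>0$. In this section $c$, $V$ and $\mu_3$ denote its mean, variance and third central moment, and

$$N=\mathrm{cov}(U,U^2)=2cV+\mu_3>0.$$

The following quantities do not change when $U$ is rescaled:

$$m=\frac{I_1}{I_1+jI_0},\quad \omega=\frac{cI_0-I_1}{I_1+jI_0},\quad J=\frac jc,\quad S=\alpha V,\quad B=\frac{\beta V}{c},\quad Q=\frac{\alpha N}{c}.$$

**Lemma 2.** *We have $\omega>0$, and:*

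*(a) $Q+B=1+J\omega\le6/5$, $\;c(\beta+\alpha c)=1+m-S$, and $1/(1+2J)\le m\le1$.*

*(b) $S<1/2$ and $Q\le\frac12+\frac32S$.*

*(c) With $F=20/(16J+9)$,*

$$2(1+FJ)S+3B+FQ>1+2\omega+9J\omega.$$

*Parts (a) and (b) also hold in the limit $j=\infty$, where $m=J\omega=0$.*

**Proof:** The two identities in (a) follow by integrating $(u-c)u(u+j)\psi'(u)$ and $u(u+j)\psi'(u)$ by parts.

*Step 1: explicit formulas.* Put $r=I_0I_2/I_1^2-1$ and $s=1-r$. Rescale so that $I_1=I_0$, and put $T=\alpha r$, the value of $S$ at $j=\infty$. Then

$$m=\frac1{1+j},\qquad c=1+rm,\qquad\omega=rm^2.$$

Integration by parts gives $\beta+\alpha(1+r)=1$. With $g=s/T$, the identities in (a) become

$$S=ms+(1-m)cT,\qquad Q=(1-m)\{s+(1+r)T\}+\frac mc\{(1+r)(1+s)-rg\}.\tag{3.1}$$

In particular $s$ is the value of $S$ at $j=0$, so $r<1$. Hence $1/m=1+Jc\le1+2J$.

*Step 2: bounds on $r$ and $g$.* We claim that

$$0.57<r<1,\qquad g_0:=1-r+2r^2\le g\le1+r.\tag{3.2}$$

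For this step only, rescale so that $\alpha=1$, let $\beta$ vary, and put $\mu=I_1/I_0$. Now $T$ and $s$ are the variances for $j=\infty$ and $j=0$. The derivative of a variance with respect to $\beta$ is $-\mu_3=-c(Q-2S)$. Thus (3.1) gives

$$T'=-\mu s(1-T),\qquad r'=\mu r(1+r-g),\qquad \frac{g'}g=\frac\mu s(g-g_0).$$

The proof of Lemma 1(a) applies to $U-c$, so $r'>0$. Therefore $g<1+r$ and $r\ge r(0)=\pi/2-1$.

As $\beta\to\infty$, the moments of $\beta U$ tend to those of a gamma distribution, with shape 1 for $j=\infty$ and shape 2 for $j=0$. Hence $g\to2$. If $g<g_0$ at some $\beta$, then, because $g_0$ increases, $g$ would decrease from there on, starting below 2. This is impossible, and (3.2) follows.

*Step 3: bounds on $\omega$ and $S$.* Return to the scale $I_1=I_0$, and put $\Delta=1+3J+J^2$ and $v=rm$. Since $r=v(1+J+Jv)$ and $Jv^2\le r^2m(1-m)\le r^2/4$,

$$\frac r\omega=(1+J+Jv)^2=(1+J)^2+J(2r-Jv^2)\ge\Delta.$$

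So $\omega\le r/\Delta$ and $J\omega\le1/5$, which completes (a). By (3.2), $s/2\le T\le s$. Therefore

$$\frac{(1+2J)s}{\Delta}\le\frac{(1+J)s}{1+2J}\le\frac{(1+m)s}2\le S\le(1-r)\Big(1+\frac r4\Big)<0.492.\tag{3.3}$$

*Step 4: the bound $Q-\frac32S\le2rs$.* By (3.1),

$$Q-\tfrac32S=(1-m)s\Big\{1+\frac{r-\frac12-\frac32rm}g\Big\}+\frac mc\{(1+r)(1+s)-rg\}-\tfrac32ms.$$

For fixed $r$ and $m$, the right side is nonincreasing in $g\ge1$, because $(1-m)c\le1$ and $\frac32s<1$. Replace $g$ by $g_0$ and use $1\le g_0\le2r$ to obtain

$$\frac{Q-\frac32S}s\le(1-m)\big(r+\tfrac12-\tfrac34m\big)+\frac{2m(1+r+r^2)}c-\tfrac32m.$$

Subtract the right side from $2r$, multiply by $c=1+rm$, and use $m^3\le m^2$. With $x=r-\frac12\in(0.07,0.5)$, the result is at least

$$x-\big(\tfrac14+\tfrac52x+x^2\big)m+\big(\tfrac12+3x+x^2\big)m^2.$$

The discriminant of this quadratic in $m$ is

$$\tfrac1{16}-\tfrac34x-\tfrac{21}4x^2+x^3+x^4\le\tfrac1{16}-\tfrac34x-\tfrac92x^2<0.$$

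Thus $Q-\frac32S\le2rs\le\frac12$. Together with (3.3), this proves (b).

*Step 5: proof of (c).* By (a), the left side of (c) minus the right side is

$$2-2\omega-6J\omega+\tfrac38FS-(3-F)\big(Q-\tfrac32S\big).$$

By Steps 3 and 4 this is at least

$$2s+\frac{2rJ^2}\Delta+\frac{3F(1+2J)s}{8\Delta}-2(3-F)rs.$$

Multiplying by $(16J+9)\Delta$ and using $r+s=1$ gives $a_0r^2+a_1rs+a_2s^2$, where

$$a_0=18J^2+32J^3,\quad a_1=11.5-37J-170J^2-32J^3,\quad a_2=25.5+101J+114J^2+32J^3.$$

This is positive when $J=0$. For $J>0$, the inequality $11.5+16J^2\ge27J$ gives $-a_1\le J(10+186J+32J^2)$. Finally,

$$\frac{4a_0a_2}{J^2}-(10+186J+32J^2)^2=1736+6816J-14100J^2+4992J^3+3072J^4.$$

The right side is positive, since $6816J+4992J^3\ge11000J^2$ and $1736+3072J^4\ge4000J^2$. So $-a_1<2(a_0a_2)^{1/2}$, which proves (c). □

## 4. CONVEX LOOPS FOR THE BIVARIATE NORMAL DISTRIBUTION

**Proposition 1.** *If $\sigma\ge3/2$, then $N_2(\mathbf 0,\mathrm{diag}(\sigma^2,1))$ has no convex $C^2$ principal loop that is symmetric about both coordinate axes.*

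Suppose that $\Gamma$ is such a loop, with curvature $\kappa$. Two lemmas will force its cut points onto the second principal axis. Equation (2.1) then becomes an ordinary differential equation, and we show that its solution cannot close up.

Rescale so that $\Psi^{-1}=\mathrm{diag}(1,a)$ with $a=\sigma^2$, and put $\delta=a-1\ge5/4$. Let $\Gamma_+$ be the part of $\Gamma$ in the closed first quadrant. By symmetry, the normal and the cut point of any $\mathbf y\in\Gamma_+$ lie in that quadrant. Thus $\ell_i=y_i/\nu_i\ge c$ whenever $\nu_i>0$.

Given $\mathbf Y=\mathbf y\in\Gamma_+$, the variable $D+c$ has the distribution of Section 3, with

$$\alpha=1+\delta\nu_2^2,\qquad\beta=\nu_1z_1+a\nu_2z_2\ge0,\qquad j=1/\kappa-c.$$

Its mean is $c$ by (2.1), so the notations agree. Put

$$\eta=\beta+\alpha c=\nu_1y_1+a\nu_2y_2.$$

**Lemma 3.** *At every point of $\Gamma_+$ with $\nu_1\nu_2>0$, we have $\kappa(\ell_1-a\ell_2)<\delta$.*

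**Proof:** Suppose that this fails at $\mathbf y^*$, and mark quantities at that point with a star. Then $\kappa^*>0$ and

$$\ell_1^*\ge a\ell_2^*+\delta/\kappa^*\ge c^*\big(\tfrac72+\tfrac54J^*\big).$$

Also $\eta^*=\ell_1^*\nu_1^{*2}+a\ell_2^*\nu_2^{*2}\le\ell_1^*$. With $x=1+2J^*$, Lemma 2 gives

$$\ell_1^{*2}\ge\eta^*c^*\big(\tfrac72+\tfrac54J^*\big)\ge\Big(\frac12+\frac1x\Big)\frac{23+5x}8\ge\frac{33+2\sqrt{230}}{16}>3.9.\tag{4.1}$$

To get an upper bound, integrate $\partial_1(x_1\,d\,f)$ over

$$\Omega=\{\mathbf x:x_1>0,\ x_2>0,\ \partial_1d(\mathbf x)<\nu_1^*\}.$$

Since $d$ is convex, each horizontal section of $\Omega$ is, up to a null set, an interval starting at $x_1=0$. Since $\kappa^*>0$, only $\mathbf y^*$ has normal $\boldsymbol\nu^*$. For $x_2>z_2^*$ the interval therefore ends on the ray of $\mathbf y^*$. For $x_2\le z_2^*$ it is empty or ends in $K$, where $d\le0$. Hence

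$$\int_\Omega\partial_1(x_1\,d\,f)\le\nu_1^*\nu_2^*\int_{-c^*}^\infty t(\ell_1^*+t)f(\mathbf y^*+t\boldsymbol\nu^*)\,dt.$$

By (2.1), the last integral equals $(1-\kappa^*\ell_1^*)\int_{-c^*}^\infty t^2f(\mathbf y^*+t\boldsymbol\nu^*)\,dt$, which is negative.

On the other hand, $\Omega$ is a union of rays up to a null set, and

$$\mathcal E[\nu_1X_1+D(1-X_1^2)\mid\mathbf Y]=\nu_1Y_1(1-2V)-\nu_1^2\mu_3.$$

So some $\mathbf y\in\Gamma_+$ has $0<\nu_1<\nu_1^*$ and $\ell_1(1-2V)<\mu_3$.

At this point $V\le S<1/2$ and $\ell_1\ge c$. It follows that $c<N$, that is, $Q>\alpha\ge1$. Lemma 2 now gives $\alpha+B<6/5$ and $S>1/3$. Consequently

$$\nu_1^2=1-\frac{\alpha-1}\delta>\frac{21}{25},\qquad\frac\beta c=\frac{\alpha B}S\le3\alpha\Big(\frac65-\alpha\Big)\le\frac35,\qquad c\eta<\frac53.$$

Since $\mathbf y\cdot\boldsymbol\nu$ is at most $c+\beta$ and at most $\eta$, we get $(\mathbf y\cdot\boldsymbol\nu)^2<8/3$. Convexity gives

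$$\mathbf y\cdot\boldsymbol\nu\ge\mathbf y^*\cdot\boldsymbol\nu\ge\ell_1^*\nu_1^*\nu_1>\tfrac{21}{25}\ell_1^*.$$

Therefore $\ell_1^{*2}<3.8$, contradicting (4.1). □

**Lemma 4.** *Every cut point lies on the $x_2$-axis.*

**Proof:** Traverse $\Gamma$ clockwise, with unit tangent $\boldsymbol\tau=(\nu_2,-\nu_1)$. Along $\Gamma_+$, $\nu_1$ is nondecreasing, and the arc-length derivative of $\eta$ is

$$\nu_1\nu_2\{\kappa(\ell_1-a\ell_2)-\delta\}.$$

By Lemma 3, of two points of $\Gamma_+$ with different normals, the later one has the smaller $\eta$.

It suffices to exclude an ambiguity point $\mathbf z$ with $z_1>0$ and $z_2\ge0$. If $z_2>0$, such a point has two nearest points in $\Gamma_+$. If $z_2=0$, it has two that are mirror images in the $x_1$-axis. In both cases let $\mathbf y\in\Gamma_+$ be the earlier one, and let $c=c(\mathbf y)=\|\mathbf y-\mathbf z\|$.

Along the arc joining the two points, the normal turns through at most $\pi$, and the integral of $(1-c\kappa)\boldsymbol\tau$ is $\mathbf z-\mathbf z=\mathbf 0$. Take the component along $-\boldsymbol\nu(\mathbf y)$. It shows that some point $\tilde{\mathbf y}$, whose normal is strictly between those at the ends, has $\tilde\kappa\ge1/c$. After a reflection if necessary, $\tilde{\mathbf y}\in\Gamma_+$ and $\tilde\nu_1>\nu_1$. Thus

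$$\tilde\eta<\eta,\qquad\tilde\alpha\le\alpha,\qquad\tilde\kappa\ge\kappa,\qquad\tilde c\le c.$$

Now $q_{\tilde{\mathbf y}}(t)$ is proportional to $G(t)e^{(\alpha-\tilde\alpha)t^2/2}q_{\mathbf y}(t)$, where

$$G(t)=e^{(\eta-\tilde\eta)t}\,\frac{1+\tilde\kappa t}{1+\kappa t}\,1\{t>-\tilde c\}.$$

This function is nondecreasing, and strictly increasing for $t>0$. By Lemma 1(a),

$$\int tG(t)e^{(\alpha-\tilde\alpha)t^2/2}q_{\mathbf y}(t)\,dt>G(0)\int te^{(\alpha-\tilde\alpha)t^2/2}q_{\mathbf y}(t)\,dt\ge0.$$

This contradicts (2.1) at $\tilde{\mathbf y}$. □

**Proof of Proposition 1:** By Lemma 4, $c=y_1/\nu_1$ wherever $\nu_1>0$. There (2.1) expresses $\kappa$ as a smooth function of $\mathbf y$ and $\boldsymbol\nu$, so it is a smooth second-order differential equation for $\Gamma$.

Let $\mathbf y^0$ be the point of $\Gamma$ on the positive $x_1$-axis. If $\kappa(\mathbf y^0)=0$, the vertical line through $\mathbf y^0$ solves the same initial value problem, so $\Gamma$ would contain that line. Hence $\kappa(\mathbf y^0)>0$.

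*The differential equation.* Take the maximal arc of $\Gamma_+$ starting at $\mathbf y^0$ on which $\kappa>0$ and $\nu_1>0$, and parametrize it by $w=\nu_2$. Write the cut point as $(0,\xi)$ and put $k=\xi'$, where primes denote derivatives in $w$. Differentiating $\mathbf y=(0,\xi)+c\boldsymbol\nu$ gives

$$c'=-wk,\qquad j=(1-w^2)k.$$

Here $\alpha=1+\delta w^2$ and $\beta=a\xi w$. Differentiating $\int_0^\infty(u-c)(u+j)\psi(u)\,du=0$ gives

$$\omega j'=wk-aV(\xi+wk)-\delta wN.\tag{4.2}$$

We have $k>0$ on the arc. Indeed, a zero of $k$ at $w>0$ would make $j=0$ and $j'<0$. If $k(0)=0$, then $\omega j'=-\{\delta N+o(1)\}w$ near $0$. Both cases contradict $j\ge0$.

Define

$$P=\frac{wk}\xi,\qquad\gamma=\frac{w^2k}c,\qquad Z=aV\Big(1+\frac1P\Big)+\frac{\delta N}k-1-2\omega-9J\omega.$$

These are continuous at $w=0$, with $P(0)=1$ and $\gamma(0)=0$. Equation (4.2) is equivalent to

$$\{\log(kc^{-9})\}'=-\frac{wZ}{\omega(1-w^2)}.\tag{4.3}$$

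We will show that the following conditions persist along the arc:

$$\gamma\le\tfrac14,\qquad P+3\gamma\le1.\tag{4.4}$$

*Conditions (4.4) imply $Z>0$.* The second condition gives $aV/P\ge aV+3aV\gamma/P=aV+3B$. The first gives $(4+5w^2)k/c=4J+9\gamma\le5/F$. Since $\delta\ge5/4$,

$$\frac\delta\alpha\ge\frac5{4+5w^2}\ge\frac{Fk}c,\qquad\frac a\alpha=1+(1-w^2)\frac\delta\alpha\ge1+FJ.$$

Thus $\delta N/k\ge FQ$ and $aV\ge(1+FJ)S$. Lemma 2(c) gives $Z>0$.

*If $kc^{-9}$ is nonincreasing on $[0,w]$, then (4.4) holds at $w$.* Integrating $(c^{-8})'=8wkc^{-9}$ gives $c^{-8}\ge4w^2kc^{-9}$, which is the first condition. Next, $A=-wk'/k$ is at least $9\gamma$, so

$$w(P+3\gamma)'=P(1-P-A)+3\gamma(2+\gamma-A)\le(P+6\gamma)(1-P-3\gamma).$$

Thus $P+3\gamma$ starts at 1 and decreases whenever it exceeds 1. This gives the second condition.

*The contradiction.* We have $Z(0)>0$, and by (4.3) and the two implications, $Z$ cannot have a first zero. So $kc^{-9}$ decreases and (4.4) holds along the whole arc. In particular $1/\kappa=c+j$ is bounded, and the arc continues to $w=1$.

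As $w\to1$, $k$ has a finite limit $k_1$, and $j/(1-w)\to2k_1$. By (4.2), $j'$ has a limit, which must be $-2k_1$. Hence

$$(1+2\omega)k_1=aV(\xi+k_1)+\delta N\quad\text{at }w=1.$$

So $k_1>0$ and, since $J=0$ there, $Z(1)=0$. But (4.4) holds at $w=1$ by continuity, and it gives $Z(1)>0$. □

## 5. CONVEX HYPERSURFACES IN ANY DIMENSION

We return to the setting of Section 2. Write $n=\partial_1d$ and $d_\pm=\max(\pm d,0)$. Since $d$ is convex, $H=f\,\partial_1^2d$ is a nonnegative measure. Its singular part is carried by the cut points, where $d<0$. Its absolutely continuous part has density $fh$, where

$$h=\sum_i\frac{\tau_{i1}^2\kappa_i}{1+\kappa_id}$$

and $\tau_{i1}$ is the first coordinate of $\boldsymbol\tau_i$. If $\zeta$ is locally Lipschitz, and $\zeta$ and its gradient grow at most polynomially, integration by parts gives

$$\int\zeta\,dH=\mathcal E[n(X_1\zeta/\lambda_1-\partial_1\zeta)].\tag{5.1}$$

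Our first bound needs no symmetry.

**Proposition 2.** *If the closed convex $C^2$ hypersurface $\Gamma=\partial K$ is self-consistent for $N_p(\mathbf 0,\Psi)$, then the inradius $R$ of $K$ satisfies*

$$\lambda_1/2<R^2\le4p\lambda_p.$$

*In particular $\lambda_1<8p\lambda_p$.*

**Proof:** By (5.1) and (2.1),

$$\lambda_1\int dH=\mathcal E[nY_1],\qquad\lambda_1\int d^2\,dH=\mathcal E[nY_1V+n^2\mu_3].$$

Another integration by parts gives

$$\lambda_1\mathcal E[nY_1]=\mathcal E[D(X_1^2-\lambda_1)]=\mathcal E[2nY_1V+n^2\mu_3].$$

With Lemma 1(a), these identities yield

$$\int(2d^2-\lambda_1)\,dH=\mathcal E[n^2\mu_3]/\lambda_1>0.\tag{5.2}$$

On the singular part of $H$ we have $d^2\le R^2$. The rest of $H$ is a mixture of measures on rays with densities proportional to $q_{\mathbf y}(t)/(1+\kappa_it)$. Each is log-concave with nonpositive mean. Under it, $U=t+c$ satisfies $\mathcal EU\le c$, so

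$$\mathcal E(U-c)^2\le2(\mathcal EU)^2-2c\,\mathcal EU+c^2\le R^2.$$

Thus $\int d^2\,dH\le R^2\int dH$, and (5.2) gives the lower bound.

For the upper bound, let $\mathbf x^0$ satisfy $d(\mathbf x^0)=-R$. After a reflection, we may assume $x_p^0\ge0$. Let $\mathbf x$ maximize $-x_p\,d(\mathbf x)$ over $K$, and put $s=-d(\mathbf x)$. Then $s>0$, $x_p>0$, and $(0,\dots,0,s/x_p)$ is a subgradient of $d$ at $\mathbf x$. Hence

$$-R\ge-s+(s/x_p)(x_p^0-x_p)\ge-2s.$$

Let $\mathbf y$ be any nearest point to $\mathbf x$, and put $\beta=\boldsymbol\nu\cdot\Psi^{-1}\mathbf x$ and $\alpha=\boldsymbol\nu\cdot\Psi^{-1}\boldsymbol\nu$. Let $U$ be $D+s$ conditioned on $\mathbf Y=\mathbf y$ and $D>-s$. Integration by parts gives

$$\beta\,\mathcal EU+\alpha\,\mathcal EU^2=1+\sum_i\mathcal E\frac{\kappa_iU}{1-\kappa_is+\kappa_iU}\le p.$$

Since $\mathcal EU\ge s$, we get $s\,\boldsymbol\nu\cdot\Psi^{-1}\mathbf x\le p$. The subgradient above is a convex combination of such normals, so $s^2/\lambda_p\le p$. Therefore $R^2\le4s^2\le4p\lambda_p$. □

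The order $p$ in the inradius bound is attained by the self-consistent sphere of a spherical normal distribution. To remove the dimension from the eigenvalue bound, we use the mean squared error in place of $R^2$.

**Proposition 3.** *Under the assumptions of Proposition 2,*

$$\Pr(D\le-s)\le(12\lambda_p/s^2)^2\quad(s>0),\qquad\mathcal ED_-^2\le24\lambda_p,\qquad\mathcal ED^2\le107\lambda_p.$$

**Proof:** For smooth $\zeta\ge0$, integration by parts on a ray and Lemma 1(b) give

$$-\int_{-c}^0tq_{\mathbf y}\,\partial_t\zeta\,dt\le\int_{-c}^0(q_{\mathbf y}+tq_{\mathbf y}')\zeta\,dt\le2\int_{-c}^0q_{\mathbf y}\zeta\,dt.$$

Take $\zeta=1/f_p(x_p)$, where $f_p$ is the density of $X_p$, and integrate over $\Gamma$. The measure $\Lambda$ with density $\zeta f$ is Lebesgue in $x_p$ and normal in the other coordinates. The left side becomes

$$-\frac1{\lambda_p}\int_Kx_p\,\partial_p(d^2/2)\,d\Lambda=\frac1{2\lambda_p}\int_Kd^2\,d\Lambda.$$

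Therefore

$$\int_Kd^2\,d\Lambda\le4\lambda_p\Lambda(K).\tag{5.3}$$

The function $G(s,x)=\Pr(D\le-s\mid X_p=x)$ is jointly log-concave, because $d$ is convex and marginals of log-concave functions are log-concave (Prékopa 1973). Fix $s>0$ with $b=\Pr(D\le-s)>0$, and choose $x_0$ with $G(s,x_0)\ge b$. For $0<\theta<1$,

$$G(\theta s,\theta x_0+(1-\theta)x)\ge b^\theta G(0,x).$$

Integrating in $x$ gives $\Lambda\{d\le-\theta s\}\ge(1-\theta)b^\theta\Lambda(K)$. By (5.3) and Jensen's inequality,

$$4\lambda_p\ge s^2\int_0^12\theta(1-\theta)b^\theta\,d\theta\ge\frac{s^2b^{1/2}}3.$$

This is the tail bound. Integrating its minimum with 1 gives $\mathcal ED_-^2\le24\lambda_p$.

On each ray, $D_+$ and $D_-$ have the same mean. Conditionally on $\mathbf Y$, the log-concavity facts of Section 2 and the Cauchy–Schwarz inequality give

$$\mathcal ED_+^2\le\frac{2(\mathcal ED_-)^2}{\Pr(D>0)}\le2(e-1)\,\mathcal ED_-^2.$$

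Thus $\mathcal ED^2\le24(2e-1)\lambda_p\le107\lambda_p$. □

It remains to bound $\lambda_1$ in terms of the moments of $D$. We use a test function of the form $\varphi^2/n$. This is the classical Picone device for turning a positive solution of a linearized equation into a stability inequality; compare Fischer-Colbrie and Schoen (1980). Components of the normal play a similar role for self-shrinking surfaces in Colding and Minicozzi (2012).

**Proposition 4.** *If a closed convex $C^2$ hypersurface is self-consistent for $N_p(\mathbf 0,\Psi)$ and is symmetric about the hyperplane $x_1=0$, then $\lambda_1<2000\lambda_p$.*

**Proof:** Let $\varphi(y)=\{\lambda_1(1-e^{-y^2/\lambda_1})\}^{1/2}$. This function is 1-Lipschitz, and $\varphi^2$ is smooth and at most $\lambda_1$. By symmetry, points with $x_1>0$ have $y_1>0$ and $n\ge0$. For $\varepsilon>0$ put

$$v=\frac{\varphi(y_1)}{n+\varepsilon},\qquad y_1=x_1-n\,d.$$

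Fix $x_2,\dots,x_p$, so that $d$ is an even convex function of $x_1$. Follow the graph of its subdifferential from $(x_1,n)=(0,0)$ to $x_1=\infty$, including its vertical segments. Let dots denote derivatives in arc length along this graph. The product $d\,\varphi vf$ vanishes at both ends, and its derivative is

$$\Big\{\Big(n-\frac{x_1d}{\lambda_1}\Big)\varphi v+2d\,\varphi'v(1-n^2)\Big\}f\dot x_1-\Theta f\dot n,\qquad\Theta=2d^2\varphi'v+d\,v^2.$$

Integrate along the graph and then over $x_2,\dots,x_p$. By (2.1), the first term contributes

$$\mathcal E\Big[\varphi^2\Big(1-\frac V{\lambda_1}\Big)\frac n{n+\varepsilon};\ Y_1>0\Big].$$

This must equal the integral of $\Theta f\dot n$. The measure induced by $f\dot n$ is the part of $H$ in $x_1>0$ together with half of its part in $x_1=0$.

On the singular part of this measure $d<0$, and maximizing over $v$ gives $\Theta\le d_-^3$. For the absolutely continuous part, put $b_i=\mathcal E[D^2/(1+\kappa_iD)\mid\mathbf Y]$. Equation (2.1) gives $\mathcal E[D/(1+\kappa_iD)\mid\mathbf Y]=-\kappa_ib_i$. Hence

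$$\mathcal E[\Theta h\mid\mathbf Y]=\sum_i\tau_{i1}^2b_i\{\varphi'^2-(\varphi'-\kappa_iv)^2\}.$$

Also $\sum_i\tau_{i1}^2b_i\le V+\mathcal E[D_-^3h\mid\mathbf Y]$. Adding the two parts and doubling, we obtain

$$2\,\mathcal E\Big[\varphi^2\Big(1-\frac V{\lambda_1}\Big)\frac n{n+\varepsilon}+\sum_i\tau_{i1}^2b_i(\varphi'-\kappa_iv)^2;\ Y_1>0\Big]\le\mathcal ED^2+\int d_-^3\,dH.\tag{5.4}$$

Before letting $\varepsilon\to0$, we check that $n>0$ almost everywhere on the connected set $\Gamma\cap\{y_1>0\}$. The first term inside the expectation in (5.4) is at least $-V$, so the expectation of the second is bounded uniformly in $\varepsilon$. The products $b_i\int q_{\mathbf y}$ are bounded away from zero on $\Gamma$, and the gradient along $\Gamma$ satisfies

$$\varphi^2\|\nabla_\Gamma\log(n+\varepsilon)\|^2=\sum_i\tau_{i1}^2\kappa_i^2v^2.$$

Thus $\nabla_\Gamma\log(n+\varepsilon)$ is locally bounded in $L^2$ on this set, uniformly in $\varepsilon$. Since $n>0$ on a nonempty open subset, Poincaré's inequality shows that $\log n$ is locally integrable. So $n>0$ almost everywhere.

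Now let $\varepsilon\to0$ in (5.4) and use $\varphi^2\le\lambda_1$:

$$\mathcal E\varphi(Y_1)^2\le2\,\mathcal ED^2+\int d_-^3\,dH.\tag{5.5}$$

By (5.1),

$$\int d_-^3\,dH\le3\,\mathcal ED_-^2+\mathcal E[|X_1|D_-^3]/\lambda_1.$$

Hölder's inequality and the tail bound of Proposition 3 give

$$\mathcal E[|X_1|D_-^3]\le\|X_1\|_8\int_0^\infty3s^2\Pr(D\le-s)^{7/8}\,ds\le105^{1/8}\lambda_1^{1/2}\cdot7(12\lambda_p)^{3/2}\le521\,\lambda_1^{1/2}\lambda_p^{3/2}.$$

Suppose that $\lambda_1\ge2000\lambda_p$. Then the right side of (5.5) is at most $(214+72+12)\lambda_p=298\lambda_p$. Since $|\varphi(X_1)-\varphi(Y_1)|\le|D|$,

$$(1-3^{-1/2})\lambda_1=\mathcal E\varphi(X_1)^2\le(\sqrt{298}+\sqrt{107})^2\lambda_p<763\lambda_p.$$

This gives $\lambda_1<1810\lambda_p$, a contradiction. □

## 6. CONSEQUENCES FOR THE SELF-CONSISTENCY ALGORITHM

Let $S_0$ be a nonempty closed set. Let $\mathbf Y_i$ be the point of $S_i$ nearest to $\mathbf X$, which is almost surely unique. Let $S_{i+1}$ be the support of $\tilde{\mathbf Y}_i=\mathcal E[\mathbf X\mid\mathbf Y_i]$. The next result makes no assumption on the shapes of the iterates.

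**Proposition 5.** *Run the algorithm for $N_p(\mathbf 0,\Psi)$, and suppose that one of the following holds:*

*(a) $p=2$, $\lambda_1\ge\frac94\lambda_2$, and $S_0$ is symmetric about both coordinate axes;*

*(b) $\lambda_1\ge8p\lambda_p$;*

*(c) $\lambda_1\ge2000\lambda_p$, and $S_0$ is symmetric about $x_1=0$.*

*Then no subsequence of $S_0,S_1,\dots$ converges in Hausdorff distance to a closed convex $C^2$ hypersurface.*

**Proof:** The argument of Tarpey (1999, prop. 1) gives

$$\mathcal E\|\mathbf X-\mathbf Y_{i+1}\|^2\le\mathcal E\|\mathbf X-\tilde{\mathbf Y}_i\|^2=\mathcal E\|\mathbf X-\mathbf Y_i\|^2-\mathcal E\|\tilde{\mathbf Y}_i-\mathbf Y_i\|^2.$$

Hence $\mathcal E\|\tilde{\mathbf Y}_i-\mathbf Y_i\|^2\to0$.

Suppose that a subsequence converges to such a hypersurface $\Gamma$. Along it, the $\mathbf Y_i$ are eventually uniformly bounded, and they converge almost surely to the projection $\mathbf Y$ onto $\Gamma$. For bounded continuous $\zeta$,

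$$\mathcal E[(\mathbf X-\mathbf Y)\zeta(\mathbf Y)]=\lim\mathcal E[(\tilde{\mathbf Y}_i-\mathbf Y_i)\zeta(\mathbf Y_i)]=\mathbf 0.$$

So $\Gamma$ is self-consistent. A coordinate reflection that preserves $S_0$ preserves every $S_i$, and therefore $\Gamma$. Propositions 1, 2 and 4 give a contradiction in the three cases. □

**Example 1.** Take $\Psi=\mathrm{diag}(1.5^2,1)$. The ellipse and the circle used as initial sets in Figures 10 and 11 of Tarpey (1999) satisfy (a). From either start, the exact iterates have no convex $C^2$ loop as a limit or as a limit point. If they converge to a $C^2$ principal loop at all, that loop is not convex.

## 7. DISCUSSION

For a normal distribution, the principal component axes are self-consistent at every eccentricity, and the algorithm approaches the first axis faster as the eccentricity grows. Smooth closed convex solutions behave differently. They require a bounded eigenvalue ratio in each dimension, and under one reflection symmetry the bound does not depend on the dimension. The example also shows that a few iterations are weak evidence for a nearby convex steady state.

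Three questions remain. The first is the exact threshold for symmetric convex loops in the plane, which Proposition 1 places at or below $9/4$. The second is whether Proposition 4 holds without symmetry. Proposition 3 does, so only the bound on $\lambda_1$ is missing. The third is whether the iterates in Example 1 converge to a nonconvex loop or to a set that is not a loop.
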